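\documentclass[final, 5p, times, onecolumn]{elsarticle}

\usepackage{amssymb, amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newdefinition{definition}{Definition}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\br}{\beta_{\mathsf{r}}}
\newcommand{\bk}{\beta_{\mathsf{k}}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\begin{frontmatter}

\title{The Gap between Razumikhin and Separable Krasovskii Approaches for Safe Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how much is gained by replacing control Lyapunov-Razumikhin functions with smoothly separable control Lyapunov-Krasovskii functionals, when no shape is prescribed for either. For linear systems with discrete state delays and unconstrained inputs, we compare the largest gains of the delayed term that the two approaches can certify. Let $d\geq1$ be the state dimension minus the rank of the input matrix. The Krasovskii margin is never the smaller one, and for one delay the supremum of the ratio of the margins is exactly $2d-1$. For any finite set of delays, the supremum lies between $(d-1)c$ and $dc$, where $c$ depends only on the delays. We prove that $c=2$ for any number of rationally independent delays, whereas $c=1/\sin(\pi/(4k+2))$ for the delays $\tau,2\tau,\ldots,k\tau$. The upper bounds come with a stabilizing controller and a compact convex safe set, and the examples for the lower bounds exclude all compact path-connected safe sets with nonempty interior. Finally, two planar examples show that no finite bound holds for quadratic Razumikhin functions or for nonlinear systems.
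\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec-intro}

A safety-critical controller has to drive the state to an equilibrium and keep it in an admissible set along the way. Control Lyapunov functions \cite{Sontag} and control barrier functions \cite{Ames} turn these requirements into pointwise inequalities for the input. In the presence of time delays, the designer has to choose between two versions of these tools. The Razumikhin approach uses a function of the current state \cite{Jankovic}, and its safe sets are sets of states. The Krasovskii approach uses a functional of the recent trajectory \cite{Pepe,Kiss}, and its safe sets are sets of histories. Ren, Jungers and Dimarogonas \cite{RJD} developed the two approaches side by side. They obtain closed-form controllers from control Lyapunov-Razumikhin functions (CLRFs) and from smoothly separable control Lyapunov-Krasovskii functionals (CLKFs), and merge either with a barrier. Each design starts from a given certificate. Hence, how far these designs can be pushed depends on which systems have a certificate at all, and it is natural to ask by how much one class can outperform the other.

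Earlier comparisons that we know of are qualitative or concern particular candidates. For one delay, the matrix inequality for a quadratic Razumikhin function is a special case of the one for the classic quadratic Krasovskii functional \cite{Gu}. For delay difference inclusions, Razumikhin functions yield Krasovskii functions but not conversely \cite{Gielen}. For homogeneous systems, the solution estimates given by specific constructions are compared in \cite{Portilla}. The closest quantitative results come from small-gain theory. Razumikhin conditions are related to peak gains \cite{Teel}, and quadratic Krasovskii conditions to scaled $H_\infty$ gains \cite{Zhang}. Boyd and Doyle \cite{BoydDoyle} proved that the peak gain of a stable scalar discrete-time system of order $n$ is at most $2n+1$ times its $H_\infty$ gain, and the Hankel estimate in \cite{GCP} gives the factor $2n$ for strictly proper continuous-time systems. These facts can be combined to bound the advantage of the \emph{classic quadratic} functional by $2n$ for one delay. They do not cover general separable functionals, and they give neither the exact factor nor its dependence on the delays.

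The first contribution of this paper is the exact factor for linear systems with one delay and unconstrained inputs. We multiply the delayed term by a gain $\beta$, and denote by $d$ the number of unactuated directions. If some CLKF exists at the gain $\beta_0$, then a CLRF exists at every gain below $\beta_0/(2d-1)$, together with a controller that stabilizes the system and keeps a compact convex set invariant. No smaller factor has this property. The proof first shows that the whole separable class is governed by one matrix inequality, and then uses a representation of a matrix exponential by $2d-1$ resolvents.

The second contribution concerns several delays. For each finite set $\T$ of delays we identify a constant $c(\T)$ such that the worst-case ratio lies in $[(d-1)c(\T),\,d\,c(\T)]$. This constant is arithmetic in nature. With $k$ rationally independent delays the ratio never exceeds $2d$, whatever $k$ is. With the delays $\tau,\ldots,k\tau$ its supremum is asymptotic to $4dk/\pi$ as $d,k\to\infty$. We also show that the upper bounds need both non-quadratic CLRFs and linear dynamics.

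Section \ref{sec-problem} formulates the problem. Section \ref{sec-K} characterizes the Krasovskii margin, and Section \ref{sec-R} bounds the Razumikhin margin from below. The extremal systems and the main theorem are in Section \ref{sec-sharp}. Section \ref{sec-examples} gives the two planar examples, and Section \ref{sec-conclusion} concludes. Two technical lemmas are proved in the appendix.

\section{Problem Formulation}
\label{sec-problem}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $e_l$ for the coordinate vectors, $\spr$ for the spectral radius, and $\He M:=M+M^{*}$. Histories are elements of $\mathcal{C}:=\mathcal{C}([-\Delta,0],\R^n)$, with the supremum norm $\|\cdot\|$, and $x_t(s):=x(t+s)$. For $V:\R^n\to[0,\infty)$, let $\|V(\phi)\|:=\max_sV(\phi(s))$. The classes $\mathcal{K}$ and $\mathcal{K}_\infty$ are the usual ones. A \emph{candidate} is a continuously differentiable function $V$ with $\alpha_1(|x|)\leq V(x)\leq\alpha_2(|x|)$ for some $\alpha_1,\alpha_2\in\mathcal{K}_\infty$.

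Except in Section \ref{subsec-nonlinear}, we consider the linear system
\begin{equation}
\label{eq-sys}
\dot{x}(t)=f(x_t)+Gu,\qquad f(\phi)=A\phi(0)+\beta\sum_{j=1}^{k}B_j\phi(-\tau_j),
\end{equation}
where $x\in\R^n$, the input $u\in\R^m$ is unconstrained, $\beta\geq0$, and $0<\tau_1<\dots<\tau_k\leq\Delta$. Let $\T:=\{\tau_1,\ldots,\tau_k\}$ and $d:=\dim\ker G^{\top}\geq1$. The case $G=0$, $d=n$ is allowed. The following certificates are those of \cite[Definitions 2, 3 and 7--9]{RJD}.

\begin{definition}
\label{def-R}
For a candidate $V$, let $\mathcal{L}V(\phi):=\inf_u\nabla V(\phi(0))^{\top}(f(\phi)+Gu)$.
\begin{enumerate}[(i)]
\item $V$ is a \emph{CLRF-I} if there are $\gamma,\rho\in\mathcal{K}$, with $\rho(s)>s$ for $s>0$, such that $\mathcal{L}V(\phi)\leq-\gamma(V(\phi(0)))$ whenever $\rho(V(\phi(0)))\geq\|V(\phi)\|$.
\item $V$ is a \emph{CLRF-II} if there are $\gamma,\eta\in\mathcal{K}$, with $\gamma-\eta\in\mathcal{K}$, such that $\mathcal{L}V(\phi)<-\gamma(V(\phi(0)))+\eta(\|V(\phi)\|)$ for all $\phi\neq0$.
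\end{enumerate}
\end{definition}

\begin{definition}
\label{def-K}
A functional $V(\phi)=V_1(\phi(0))+V_2(\phi)$ is a \emph{CLKF} if
\begin{enumerate}[(i)]
\item $V_1$ is a candidate, $V_2\geq0$ is locally Lipschitz, and $V(\phi)\leq\alpha_3(\|\phi\|)$ for some $\alpha_3\in\mathcal{K}_\infty$;
\item there is a continuous functional $D^{+}V_2$ on $\mathcal{C}$ such that $t\mapsto V_2(x_t)$ has the right derivative $D^{+}V_2(x_t)$ along every continuous signal $x$;
\item $\mathcal{L}V_1(\phi)+D^{+}V_2(\phi)<-\gamma(V(\phi))$ for some $\gamma\in\mathcal{K}$ and all $\phi\neq0$.
\end{enumerate}
\end{definition}

Item (ii) expresses continuous invariant differentiability \cite{Kim}: the derivative of $V_2$ does not depend on how the history is continued. It makes $t\mapsto V_2(x_t)$ continuously differentiable. In this paper a CLKF is always separable in this sense, so functionals with cross terms between $\phi(0)$ and the past, such as complete-type functionals, are not covered.

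A set $K\subset\R^n$ is called \emph{safe} if, for each continuous initial history with values in $K$, some locally integrable input keeps $x(t)\in K$ for all $t\geq0$.

\begin{definition}
\label{def-gap}
The \emph{Razumikhin margin} $\br$ and the \emph{Krasovskii margin} $\bk$ are the suprema of the gains $\beta$ at which \eqref{eq-sys} has a CLRF-I and a CLKF, respectively, with $\sup\varnothing:=0$. The \emph{gap} $\Gamma(d,\T)$ is the supremum of $\bk/\br$ over all systems \eqref{eq-sys} with the given $d$ and $\T$ and with $0<\bk<\infty$.
\end{definition}

Our goal is to determine $\Gamma(d,\T)$. Every CLRF-II is a CLRF-I \cite[Proposition 2]{RJD}. Since our constructions produce a CLRF-II and our obstructions exclude a CLRF-I, all bounds on $\Gamma$ below are valid for both types.

\section{Krasovskii-type Margin}
\label{sec-K}

In this section, we reduce the existence of a CLKF to a matrix inequality, and show that any CLRF implies the same inequality. We then introduce the constant through which the delays enter the gap.

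\subsection{A Matrix Inequality for All Separable Functionals}

We begin with a geometric property of CLRFs, which does not use the linearity of $f$.

\begin{lemma}
\label{lem-set}
Let $V$ be a CLRF-I and $K:=\{V\leq\ell\}$ with $\ell>0$. Then $K$ is compact and path-connected. Moreover, there is $\varepsilon>0$ such that $p^{\top}f(\phi)\leq-\varepsilon|p|$ whenever $p\in\ker G^{\top}$, the history $\phi$ takes values in $K$, and $\phi(0)$ maximizes $p^{\top}x$ over $K$.
\end{lemma}

\begin{proof}
Constant histories show that $\nabla V(x)\neq0$ for $x\neq0$. Each component of $\{V<\ell\}$ contains a local minimizer of $V$, and hence the origin. Thus $K$ is a compact connected manifold with boundary, and is path-connected. If $p\neq0$ and $x=\phi(0)$ is a maximizer, then $V(x)=\ell$ and $\nabla V(x)$ is a positive multiple of $p$. Hence $G^{\top}\nabla V(x)=0$, and Definition \ref{def-R}(i) gives $\nabla V(x)^{\top}f(\phi)\leq-\gamma(\ell)$. Take $\varepsilon:=\gamma(\ell)/\max_K|\nabla V|$.
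\done
\end{proof}

We will use the following published factorization theorem \cite{BKS,RSW}.
\begin{itemize}
\item[(F)] If $\Phi(\omega)$ is a Hermitian matrix trigonometric sum with real frequencies and $\Phi\succeq\varepsilon I$ on $\R$ for some $\varepsilon>0$, then $\Phi=C^{*}C$, where both $C$ and $C^{-1}$ have the form $\sum_{\lambda\geq0}C_\lambda e^{-i\omega\lambda}$ with absolutely summable complex matrix coefficients.
\end{itemize}
If the frequencies of $\Phi$ lie in $[-\tau_k,\tau_k]$, the identity $C^{*}=\Phi C^{-1}$ shows that only $\lambda\leq\tau_k$ occur in $C$. If they are integer multiples of $\tau$, then (F) is the matrix Fej\'er-Riesz theorem, and $C$ is a polynomial in $e^{-i\omega\tau}$ with an invertible constant term.

Let $\Z$ be the closure of $\{(e^{-i\omega\tau_1},\ldots,e^{-i\omega\tau_k}):\omega\in\R\}$, and let $B(\zeta):=\sum_j\zeta_jB_j$. Consider the condition that there is a real matrix $Q\succ0$ with
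\begin{equation}
\label{eq-Q}
\re\,p^{*}(A+\beta B(\zeta))Qp<0\qquad\text{for all }\zeta\in\Z\text{ and all }p\in\mathbb{C}^n\setminus\{0\}\text{ with }G^{\top}p=0.
\end{equation}
Averaging over $\omega$ shows that $0$ lies in the convex hull of $\Z$. Hence \eqref{eq-Q} remains true, with the same $Q$, at all smaller nonnegative gains.

\begin{theorem}
\label{thm-K}
Consider the system \eqref{eq-sys} at a fixed gain $\beta$.
\begin{enumerate}[(i)]
\item If a CLRF-I or a CLKF exists, then \eqref{eq-Q} is feasible.
\item If \eqref{eq-Q} is feasible, then a quadratic CLKF exists.
\end{enumerate}
In particular, $\br\leq\bk$.
\end{theorem}

\begin{proof}
(\textbf{First Claim.}) In both cases we verify the hypothesis of Lemma \ref{lem-average} in the appendix. Maximizers are selected lexicographically, so that they are Borel functions of the parameter.

Given a CLRF-I, take $K$ and $\varepsilon$ from Lemma \ref{lem-set}. Let $\Psi(p):=\max_{x\in K}p^{\top}x$, let $X(p)$ be a maximizer, and let $\sigma(p):=\varepsilon|p|$. Since $K$ is path-connected, any values in $K$ prescribed at $0,-\tau_1,\ldots,-\tau_k$ are taken by a continuous history in $K$. Hence the integrand in \eqref{eq-int} is nonpositive.

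Given a CLKF, choose $r,c_0>0$ such that $V_2\leq c_0$ and $|D^{+}V_2|\leq c_0$ on $\{\|\phi\|\leq r\}$. Let
\[
\Psi(p):=\max_{|x|\leq r}\,\{p^{\top}x-V_1(x)\},
\]
and let $X(p)$ be a maximizer. If $|p|\leq\delta:=\alpha_1(r)/(2r)$, then the maximized expression is negative for $|x|=r$ and zero at $x=0$. Thus $X(p)$ is an interior point and $\nabla V_1(X(p))=p$. Since $\nabla V_1(0)=0$, the function $\sigma(p):=\gamma(\alpha_1(|X(p)|))$ is positive for $0<|p|\leq\delta$.

Let $p(\cdot)$ be as in Lemma \ref{lem-average}. The signal $x(t):=X(p(t))$ may be discontinuous. By Lusin's theorem, for each $\varepsilon>0$ there is a continuous $y$ on $[-\Delta,T]$, with $|y|\leq r$, that equals $x$ outside a set of measure at most $\varepsilon$. If $y$ and $x$ agree at $t,t-\tau_1,\ldots,t-\tau_k$, then $\nabla V_1(y(t))=p(t)\in\ker G^{\top}$, and Definition \ref{def-K}(iii) gives
\[
p(t)^{\top}f(x_t)+\sigma(p(t))\leq-D^{+}V_2(y_t).
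\]
(If $y_t=0$, both sides vanish.) The remaining $t\in[0,T]$ have measure at most $(k+1)\varepsilon$, and both sides are bounded independently of $\varepsilon$. The integral of the right-hand side over $[0,T]$ is $V_2(y_0)-V_2(y_T)\leq c_0$. Letting $\varepsilon\to0$ yields \eqref{eq-int}.

(\textbf{Second Claim.}) By compactness, there is $\mu>0$ such that $\He((A+\beta B(\zeta))Q)\prec2\mu GG^{\top}$ on $\Z$. Let $P:=Q^{-1}$ and $u:=-\mu G^{\top}P\phi(0)$. For small $\varepsilon>0$, the matrices
\[
\Phi_0:=-\He(P(A-\mu GG^{\top}P))-2\varepsilon I,\qquad\Phi_j:=-\beta PB_j
\]
satisfy $\Phi(\omega):=\Phi_0+\He\sum_j\Phi_je^{-i\omega\tau_j}\succeq\varepsilon I$. Factor $\Phi=C^{*}C$ by (F), and define
\[
W(\phi):=\int_0^{\Delta}\Big|\sum_{\lambda\geq s}C_\lambda\phi(s-\lambda)\Big|^2ds.
\]
Let $x$ be a continuous signal, extended so as to vanish in the remote past. Plancherel's identity, applied to $x$ truncated after time $t$, reads
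\[
\int_{-\infty}^{t}\Big|\sum_\lambda C_\lambda x(s-\lambda)\Big|^2ds+W(x_t)=\int_{-\infty}^{t}x(s)^{\top}\Big(\Phi_0x(s)+2\sum_j\Phi_jx(s-\tau_j)\Big)ds.
\]
Hence $W$ satisfies Definition \ref{def-K}(ii), and $2\phi(0)^{\top}P(f(\phi)+Gu)+D^{+}W(\phi)\leq-2\varepsilon|\phi(0)|^2$. Set
\[
V(\phi):=\phi(0)^{\top}P\phi(0)+W(\phi)+\varepsilon\int_{-\Delta}^{0}(1+s/\Delta)|\phi(s)|^2ds.
\]
Under the input $u$, the derivative of $V$ is at most $-\varepsilon|\phi(0)|^2-(\varepsilon/\Delta)\int_{-\Delta}^0|\phi|^2$. Since $W(\phi)\leq(\sum_\lambda|C_\lambda|)^2\int_{-\Delta}^0|\phi|^2$, the functional $V$ is a CLKF with a linear $\gamma$.
\done
\end{proof}

\subsection{The Constant of a Delay Set}

\begin{definition}
\label{def-c}
Real square matrices $M_1,\ldots,M_k$ of a common size are \emph{admissible} if $\He\sum_jM_je^{-i\omega\tau_j}\preceq I$ for all $\omega\in\R$. Define
\[
c(\T):=2\sup\sum_{j=1}^{k}|w^{\top}M_jv|,
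\]
where the supremum is over all admissible families and all real unit vectors $v,w$.
\end{definition}

\begin{proposition}
\label{prop-c}
We always have $2\leq c(\T)\leq2k$. If the delays are rationally independent, then $c(\T)=2$. If $\T=\{\tau,2\tau,\ldots,k\tau\}$, then $c(\T)=1/\sin\frac{\pi}{4k+2}$.
\end{proposition}

\begin{proof}
For orthonormal $v,w$, the family $M_1=wv^{\top}$, $M_2=\dots=M_k=0$ is admissible, so $c(\T)\geq2$. For any admissible family, $\Phi(\omega):=I-\He\sum_jM_je^{-i\omega\tau_j}\succeq0$ has mean value $I$, and $-w^{\top}M_jv$ is the mean value of $e^{i\omega\tau_j}w^{\top}\Phi v$. Since $2|w^{\top}\Phi v|\leq w^{\top}\Phi w+v^{\top}\Phi v$, we obtain $|w^{\top}M_jv|\leq1$ and $c(\T)\leq2k$.

If the delays are rationally independent, then $\Z$ is the whole torus by Kronecker's theorem. For any signs $\sigma_j$, the single matrix $\sum_j\sigma_jM_j$ is then admissible for one delay. Hence $\sum_j|w^{\top}M_jv|\leq1$.

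Let $\tau_j=j\tau$ and $\zeta=e^{-i\omega\tau}$. Let $U$ be the matrix indexed by $0,\ldots,k$ with ones strictly above the diagonal and zeros elsewhere. After multiplying the $M_j$ by a factor slightly below one, (F) gives $\Phi=C^{*}C$ with $C=\sum_{l=0}^{k}C_l\zeta^l$. Thus $\sum_lC_l^{*}C_l=I$ and $M_j=-\sum_lC_l^{*}C_{l+j}$, so that
\[
\sum_j|w^{\top}M_jv|\leq\sum_{l<l'}|C_lw|\,|C_{l'}v|\leq|U|.
\]
Conversely, the row vectors $C_l=e_l^{\top}$ produce the admissible family
\begin{equation}
\label{eq-shift}
M_j=-\sum_{l=0}^{k-j}e_le_{l+j}^{\top},\qquad\sum_jM_j=-U,
\end{equation}
for which the leading singular vectors of $U$ give equality. Finally, $|U|$ is the norm of the $k\times k$ triangular matrix of ones. The inverse of that matrix is the first-difference matrix, whose singular values are $2\sin\frac{(2l-1)\pi}{4k+2}$, $l=1,\ldots,k$.
\done
\end{proof}

\section{Razumikhin-type Margin}
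\label{sec-R}

In this section, we turn a solution of \eqref{eq-Q} into a CLRF-II at a reduced gain. The function is built from the gauge of a reachable set, a standard object in set-theoretic control \cite{Blanchini}.

\subsection{Construction of the Control Function}

\begin{lemma}
\label{lem-build}
Let $N\in\R^{d\times n}$ and $E\in\R^{n\times d}$ satisfy $\ker N=\ran G$ and $NE=I$. Put $\bar{A}:=NAE$ and $\bar{B}_j:=NB_jE$. Suppose that $\bar{A}$ is Hurwitz, and that for an inner-product norm $\nu$ on $\R^d$ and some $\theta\in(0,1)$,
\begin{equation}
\label{eq-gain}
\beta\sum_j\int_0^\infty\nu\big(e^{\bar{A}^{\top}t}\bar{B}_j^{\top}p\big)\,dt\leq\theta\,\nu(p)\qquad\text{for all }p\in\R^d.
\end{equation}
Then there are a candidate $V$ that is the square of a norm, a linear feedback $u(\phi)$, and $a>b>0$ such that
\begin{equation}
\label{eq-halanay}
\nabla V(\phi(0))^{\top}(f(\phi)+Gu(\phi))\leq-aV(\phi(0))+b\|V(\phi)\|\qquad\text{for all }\phi\in\mathcal{C}.
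\end{equation}
\end{lemma}

\begin{proof}
The function $h(p):=\int_0^\infty\nu(e^{\bar{A}^{\top}t}p)\,dt$ is a norm. It is strictly convex, because equality in its triangle inequality forces equality for $\nu$ at $t=0$. Hence its dual norm $|\cdot|_*$ is continuously differentiable away from the origin, and $V_0(z):=|z|_*^2$ is continuously differentiable.

Let $z\neq0$ and $p:=\nabla|z|_*$, so that $h(p)=1$ and $p^{\top}z=|z|_*$. The function $t\mapsto h(e^{\bar{A}^{\top}t}p)|z|_*-p^{\top}e^{\bar{A}t}z$ is nonnegative on $\R$ and vanishes at $0$. Differentiating there gives $p^{\top}\bar{A}z=-\nu(p)|z|_*$. Moreover, \eqref{eq-gain} says that $\beta\sum_jh(\bar{B}_j^{\top}p)\leq\theta\nu(p)$. Therefore, if $|z|_*\leq\varrho$ and all $|z_j|_*\leq\varrho$, then
\begin{equation}
\label{eq-V0}
\nabla V_0(z)^{\top}\Big(\bar{A}z+\beta\sum_j\bar{B}_jz_j\Big)\leq2\nu(p)\big(\theta\varrho^2-V_0(z)\big)\leq a\big(\varrho^2-V_0(z)\big)-2\varepsilon\varrho^2,
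\end{equation}
where $a:=2\max_{h=1}\nu$ and $\varepsilon:=(1-\theta)\min_{h=1}\nu$. Since $2\varepsilon<a$, the outer inequality also holds at $z=0$.

Write $x=Ez+y$, with $z:=Nx$ and $y:=(I-EN)x\in\ran G$. Choose a linear $u(\phi)$ with $Gu(\phi)=-(I-EN)(f(\phi)+\frac{a}{2}\phi(0))$, so that $\dot{y}=-\frac{a}{2}y$. Let $V(x):=V_0(z)+\mu^2|y|^2$ and $\varrho^2:=\|V(\phi)\|$. Along the history, $|z|_*\leq\varrho$ and $|y|\leq\varrho/\mu$. Thus $\dot{z}=Nf(\phi)$ differs from the vector in \eqref{eq-V0} by $O(\varrho/\mu)$, uniformly in $\phi$. For large $\mu$ this adds at most $\varepsilon\varrho^2$ to the derivative of $V_0$, and \eqref{eq-halanay} follows with $b:=a-\varepsilon$.
\done
\end{proof}

\subsection{Safe Stabilization at a Reduced Gain}

\begin{theorem}
\label{thm-upper}
Let $\Lambda:=2d-1$ if $k=1$, and $\Lambda:=d\,c(\T)$ if $k\geq2$. If the system \eqref{eq-sys} has a CLKF at the gain $\beta_0>0$, then at every gain $\beta<\beta_0/\Lambda$ it has a CLRF-II $V$ that is the square of a norm. Moreover, one linear feedback $u(\phi)$ makes the origin globally exponentially stable and keeps every sublevel set of $V$ forward invariant.
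\end{theorem}

\begin{proof}
By Theorem \ref{thm-K}, \eqref{eq-Q} holds at $\beta_0$ with some $Q$. Choose $N$ whose rows span $\ker G^{\top}$ and satisfy $NQN^{\top}=I$, and let $E:=QN^{\top}$. In the notation of Lemma \ref{lem-build}, \eqref{eq-Q} at the gains $0$ and $\beta_0$ becomes
\begin{equation}
\label{eq-red}
R:=-\bar{A}-\bar{A}^{\top}\succ0,\qquad R-\beta_0\He\sum_j\zeta_j\bar{B}_j\succ0\quad\text{on }\Z.
\end{equation}
In particular, $\bar{A}$ is Hurwitz. It suffices to find an inner-product norm $\nu$ with
\begin{equation}
\label{eq-goal}
\beta_0\sum_j\int_0^\infty\nu\big(e^{\bar{A}^{\top}t}\bar{B}_j^{\top}p\big)\,dt\leq\Lambda\,\nu(p).
\end{equation}
Indeed, Lemma \ref{lem-build} then gives \eqref{eq-halanay}. So $V$ is a CLRF-II with $\gamma(s)=as$ and $\eta(s)=(a+b)s/2$, and Halanay's inequality gives $V(x(t))\leq e^{-\lambda t}\|V(x_0)\|$ in closed loop, for some $\lambda>0$.

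\emph{\textbf{Part 1:} arbitrary delays.} Let $\nu(p):=|R^{1/2}p|$. By \eqref{eq-red}, the matrices $\beta_0R^{-1/2}\bar{B}_jR^{-1/2}$ are admissible. Hence $\beta_0\sum_j|p^{\top}\bar{B}_jy|\leq\frac{1}{2}c(\T)\nu(p)\nu(y)$ for all $p,y\in\R^d$. From the identity
\[
e^{\bar{A}^{\top}t}\bar{B}_j^{\top}p=\sum_{l=1}^{d}\big(p^{\top}\bar{B}_je^{\bar{A}t/2}e_l\big)\,e^{\bar{A}^{\top}t/2}e_l,
\]
the left-hand side of \eqref{eq-goal} is at most
\[
\frac{c(\T)}{2}\,\nu(p)\sum_{l=1}^{d}\int_0^\infty\nu\big(e^{\bar{A}t/2}e_l\big)\,\nu\big(e^{\bar{A}^{\top}t/2}e_l\big)\,dt.
\]
For both $F=\bar{A}$ and $F=\bar{A}^{\top}$ we have $\frac{d}{dt}|e^{Ft}e_l|^2=-\nu(e^{Ft}e_l)^2$, and thus $\int_0^\infty\nu(e^{Ft/2}e_l)^2dt=2$. By the Cauchy-Schwarz inequality each of the $d$ integrals is at most $2$, which proves \eqref{eq-goal} with $\Lambda=d\,c(\T)$.

\emph{\textbf{Part 2:} one delay.} Applying (F) to \eqref{eq-red} gives matrices $C_0,C_1$, with $C_0$ invertible, such that
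\[
R=C_0^{*}C_0+C_1^{*}C_1,\qquad\beta_0\bar{B}_1^{\top}=-C_1^{*}C_0.
\]
Let $\nu(p):=|C_0p|$. For $\omega\in\R$, put $y:=(i\omega I-\bar{A}^{\top})^{-1}\beta_0\bar{B}_1^{\top}p$. Then
\[
|C_0y|^2+|C_1y|^2=2\re\,y^{*}(i\omega I-\bar{A}^{\top})y=-2\re\,(C_1y)^{*}C_0p\leq|C_1y|^2+|C_0p|^2,
\]
so $|C_0y|\leq\nu(p)$. Lemma \ref{lem-resolvent} in the appendix, applied to $\bar{A}^{\top}$, now gives \eqref{eq-goal} with $\Lambda=2d-1$.
\done
\end{proof}

\begin{remark}
\label{rmk-barrier}
The safe set in Theorem \ref{thm-upper} has a barrier certificate. For $h:=1-V$ and histories in $\{h\geq0\}$, \eqref{eq-halanay} gives $\dot{h}\geq-ah+(a-b)>-ah+\frac{a-b}{2}\|h(\phi)\|$. Hence $h$ is a Z-type control barrier-Razumikhin function in the sense of \cite[Definition 6]{RJD}, and the same input satisfies the Lyapunov and the barrier inequalities.
\hfill$\square$
\end{remark}

\section{Sharpness of the Gap}
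\label{sec-sharp}

We now derive an obstruction that applies to Razumikhin functions of every shape, and construct systems on which it nearly meets Theorem \ref{thm-upper}.

\subsection{An Obstruction to Safe Sets}

\begin{lemma}
\label{lem-obstruction}
Let $G=0$ and let $A$ be Hurwitz. Given signs $\sigma_j$ and a measurable $\varsigma:[0,\infty)\to[-1,1]$, define
\[
Y:=\int_0^\infty\varsigma(t)e^{At}dt\,\sum_j\sigma_jB_j.
\]
If $\beta\spr(Y)>1$, then \eqref{eq-sys} has no CLRF-I and no compact path-connected safe set with nonempty interior.
\end{lemma}

\begin{proof}
If either exists, then there is a compact set $K$ with nonempty interior such that
\begin{equation}
\label{eq-tangent}
p^{\top}\Big(Ax+\beta\sum_jB_jy_j\Big)\leq0\quad\text{whenever }y_1,\ldots,y_k\in K\text{ and }x\text{ maximizes }p^{\top}x\text{ over }K.
\end{equation}
For a CLRF-I this follows from Lemma \ref{lem-set}. For a safe set, take a history in $K$ through the given points, and differentiate $p^{\top}x(t)$ at $t=0$.

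Let $h_K(p):=\max_{x\in K}p^{\top}x$ and $p(t):=e^{A^{\top}t}p$. The function $h_K(p(t))$ is Lipschitz on $[0,\infty)$ and tends to zero. Where it is differentiable, its derivative is $p(t)^{\top}Ax$, with $x$ any maximizer for $p(t)$. By \eqref{eq-tangent}, this is at most $-\beta\sum_jh_K(B_j^{\top}p(t))$. Integrating, and adding the inequalities for $p$ and $-p$, we find that the norm $h(p):=h_K(p)+h_K(-p)$ satisfies
\[
h(p)\geq\beta\sum_j\int_0^\infty h\big(B_j^{\top}e^{A^{\top}t}p\big)\,dt\geq h(\beta Y^{\top}p).
\]
Hence $\beta\spr(Y)\leq1$.
\done
\end{proof}

\subsection{Extremal Systems}

The next construction is a cascade of all-pass sections with widely separated time constants. Scalar all-pass systems with separated time scales are the known extremal examples for the comparison of peak and $H_\infty$ gains; cf.\ \cite{BoydDoyle}. Here the sections are matrix valued, and the loop is closed through an admissible family.

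\begin{proposition}
\label{prop-example}
Let $M_1,\ldots,M_k$ be admissible, let $M:=\sum_j\sigma_jM_j$ with signs $\sigma_j$, and let $v,w$ be unit vectors with $v^{\top}w\geq0$. Put $q:=(v+w)/|v+w|$, fix $\varsigma_d\in\{0,1\}$, and suppose that
\begin{equation}
\label{eq-limit}
0<\lambda<\spr\Big(\big(2(d-1)vw^{\top}+2\varsigma_d\,qq^{\top}\big)M\Big).
\end{equation}
Then there is a system \eqref{eq-sys} with $n=d$ and $G=0$ that has a CLKF at $\beta=1$, but has no CLRF-I and no compact path-connected safe set with nonempty interior at any $\beta\geq1/\lambda$.
\end{proposition}

\begin{proof}
Let $w_1=\dots=w_{d-1}:=w$, $w_d:=q$, and $a_l:=\mu^l$ with $\mu>1$. Let $D$ be the matrix with the $d$ rows $\sqrt{2a_l}\,w_l^{\top}$, and let $A_0$ be the lower triangular matrix with $A_0+A_0^{\top}=-DD^{\top}$. Its diagonal entries are $-a_l$. For $\varepsilon>0$, define
\[
A:=A_0-\varepsilon I,\qquad B_j:=DM_jD^{\top}.
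\]
Then $\He(A+B(\zeta))=-D(I-\He\sum_j\zeta_jM_j)D^{\top}-2\varepsilon I\prec0$ on $\Z$. By Theorem \ref{thm-K}, a CLKF exists at $\beta=1$.

Next we compute $g(t):=D^{\top}e^{A_0t}D$. The auxiliary system $\dot{x}=A_0x+Dy_0$ can be written as
\[
\dot{x}_l=-a_lx_l+\sqrt{2a_l}\,w_l^{\top}y_{l-1},\qquad y_l=y_{l-1}-\sqrt{2a_l}\,w_lx_l,\qquad l=1,\ldots,d,
\]
and $D^{\top}x=y_0-y_d$. Hence the Laplace transform of $g$ is $I-\Theta_d(s)\cdots\Theta_1(s)$, where $\Theta_l(s):=I-\frac{2a_l}{s+a_l}w_lw_l^{\top}$. Taking residues,
\[
g(t)=\sum_{l=1}^{d}H_l\,a_le^{-a_lt},\qquad H_l=2\big(\Theta_d\cdots\Theta_{l+1}\,w_lw_l^{\top}\,\Theta_{l-1}\cdots\Theta_1\big)\big|_{s=-a_l}.
\]
As $\mu\to\infty$, the matrix $\Theta_{l'}(-a_l)$ tends to $I$ if $l'<l$, and to the reflection $I-2w_{l'}w_{l'}^{\top}$ if $l'>l$. Since $(I-2qq^{\top})w=-v$, we obtain $H_d\to2qq^{\top}$ and $H_l\to2(-1)^{d-l}vw^{\top}$ for $l<d$.

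Let $I_l:=[\mu^{-l-1/2},\mu^{-l+1/2})$. Define $\varsigma$ to be $(-1)^{d-l}$ on $I_l$ for $l<d$, to be $\varsigma_d$ on $I_d$, and to be zero elsewhere. The mass that the probability density $a_le^{-a_lt}$ gives to $I_l$ tends to one. Therefore,
\[
J:=\int_0^\infty\varsigma(t)g(t)\,dt\ \longrightarrow\ 2(d-1)vw^{\top}+2\varsigma_d\,qq^{\top}\qquad\text{as }\mu\to\infty.
\]
At $\varepsilon=0$, the matrix $Y$ of Lemma \ref{lem-obstruction} has the same nonzero eigenvalues as $JM$. By \eqref{eq-limit} and the continuity of the spectral radius, $\spr(Y)>\lambda$ when $\mu$ is large and then $\varepsilon$ is small. Lemma \ref{lem-obstruction} completes the proof.
\done
\end{proof}

We can now state the main result.

\begin{theorem}
\label{thm-main}
For every $d\geq1$ and every finite set $\T$ of positive delays, the gap of the linear systems \eqref{eq-sys} satisfies
\begin{equation}
\label{eq-main}
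\max\{2d-1,\ (d-1)\,c(\T)\}\ \leq\ \Gamma(d,\T)\ \leq\ d\,c(\T).
\end{equation}
Moreover,
\begin{enumerate}[(i)]
\item for one delay, $\Gamma(d,\T)=2d-1$;
\item for any number of rationally independent delays, $2d-1\leq\Gamma(d,\T)\leq2d$;
\item for $\T=\{\tau,2\tau,\ldots,k\tau\}$,
\[
\max\left\{dk,\ \frac{d-1}{\sin\frac{\pi}{4k+2}}\right\}\ \leq\ \Gamma(d,\T)\ \leq\ \frac{d}{\sin\frac{\pi}{4k+2}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{thm-upper} and Proposition \ref{prop-c}. The systems of Proposition \ref{prop-example} have $\bk\geq1$ and $\br\leq1/\lambda$, and $\bk$ is finite by Theorem \ref{thm-upper}. Hence $\Gamma(d,\T)$ is at least the spectral radius in \eqref{eq-limit}. We evaluate it in three cases.

First, take orthonormal $v,w$, $M=M_1=wv^{\top}$, the other $M_j$ zero, and $\varsigma_d=1$. The spectral radius is $2(d-1)+2(v^{\top}q)(q^{\top}w)=2d-1$.

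Second, take any admissible family and unit vectors $v,w$, replacing $v$ by $-v$ if necessary. Let $\varsigma_d=0$, and choose the signs so that $\sigma_jw^{\top}M_jv\geq0$. The spectral radius is $2(d-1)\sum_j|w^{\top}M_jv|$, whose supremum is $(d-1)c(\T)$.

Third, for item (iii), take the family \eqref{eq-shift}, all $\sigma_j=1$, $v=w=(1,\ldots,1)^{\top}/\sqrt{k+1}$, and $\varsigma_d=1$. The spectral radius is $2d\,v^{\top}Uv=dk$.
\done
\end{proof}

\subsection{Further Discussion}

Appending decoupled states $\dot{x}'=u$ to the extremal systems gives the same lower bounds for every $n>d$. Indeed, \eqref{eq-Q} still holds with $Q=I$, and the proof of Lemma \ref{lem-obstruction} applies with $p$ restricted to $\ker G^{\top}$.

The results also compare the two notions of safe set in \cite{RJD}. At the gain $\beta=1$, the sublevel sets of the functional in Theorem \ref{thm-K} are forward invariant sets of histories for the extremal systems, and the current state is bounded on them. For one delay, however, all compact path-connected safe sets of states with nonempty interior can disappear at a gain arbitrarily close to $1/(2d-1)$. By Theorem \ref{thm-upper}, they cannot disappear earlier. Since this obstruction concerns the sets themselves, no relaxation of the barrier inequality can remove it.

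\section{Two Planar Examples}
\label{sec-examples}

The following examples, both with $G=0$, show that two natural strengthenings of Theorem \ref{thm-upper} are false.

\subsection{Quadratic Razumikhin Functions}

Ellipsoidal bounds on peak gains are known to be conservative for stiff systems \cite{Venkatesh}, and the same effect appears here. For $\mu>0$, consider
\[
\dot{x}_1(t)=-x_1(t)+\beta x_2(t-\tau),\qquad\dot{x}_2(t)=\mu\big(-x_2(t)+\beta x_1(t-\tau)\big).
\]
Condition \eqref{eq-Q} holds with $Q=\operatorname{diag}(1,\mu)$ for all $\beta<1$, so $\br\geq1/3$ for every $\mu$. Suppose that $x^{\top}S^{-1}x$ is a CLRF-I at a gain $\beta>0$, normalized by $S_{11}=1$. With $h(p):=(p^{\top}Sp)^{1/2}$, \eqref{eq-tangent} gives
\[
\beta\,h(p)\,h(B_1^{\top}p)\leq-p^{\top}ASp.
\]
The choice $p=e_1$ yields $S_{22}\leq\beta^{-2}$. For $\mu>\beta^{-2}$, the choice $p=(1,s)^{\top}$ with $|s|=\mu^{-1/2}$ and $sS_{12}\leq0$ then yields
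\[
\beta\big(1-\beta^{-1}\mu^{-1/2}\big)\big(\mu^{1/2}-\beta^{-1}\big)\leq1+\beta^{-2}.
\]
For any $\beta_1>0$, this fails for all $\beta\geq\beta_1$ once $\mu$ is large. Hence the margin certified by quadratic CLRFs tends to zero as $\mu\to\infty$, while $\bk\geq1$.

\subsection{Nonlinear Dynamics}
\label{subsec-nonlinear}

Let $\Delta=1$, $\psi(x):=|x|^2e^{-|x|^4x_2^2}$ and $a(x):=|x|^2e^{-2|x|^4x_2^2}$. Consider the real-analytic planar system
\begin{equation}
\label{eq-nl}
\dot{x}(t)=f_0(x(t))+\beta\,\psi(x(t-1))\,e_2,\qquad f_0(x):=(-x_2,x_1)^{\top}-(1+a(x))\,x.
\end{equation}

\begin{proposition}
\label{prop-nl}
The system \eqref{eq-nl} has a CLKF for every $\beta\in[0,1]$, and has no CLRF-I for any $\beta>0$.
\end{proposition}

\begin{proof}
Let $V(\phi):=|\phi(0)|^2+\int_{-1}^{0}(2+s)\psi(\phi(s))^2ds$, and write $x=\phi(0)$, $y=\phi(-1)$. Since $a(x)|x|^2=\psi(x)^2$, the derivative of $V$ is
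\[
-2|x|^2+2\beta x_2\psi(y)-\psi(y)^2-\int_{-1}^{0}\psi(\phi(s))^2ds,
\]
which is at most $-V(\phi)/2$ for $\beta\leq1$. As $V(\phi)>0$ for $\phi\neq0$, the functional $V$ is a CLKF.

Suppose that a CLRF-I exists at some $\beta>0$. Let $K$ be one of its sublevel sets and $R:=\max_K|x|$, which can be made arbitrarily large. Histories in $K$ with $\phi(-1)=0$ show that $f_0$ points strictly inward on $\partial K$. Hence $K$ is forward invariant for $\dot{x}=f_0(x)$, which in polar coordinates reads $\dot{\theta}=1$, $\dot{r}=-(1+a)r$.

Start this flow at a point of $K$ with $r=R$, and let $b:=e^{-7}$. As long as $t\leq2\pi$ and $r\geq bR$,
\[
\int_0^ta\,ds\leq R^2\int_0^{2\pi}e^{-2(bR)^6\sin^2\theta}d\theta=O(1/R).
\]
Since $2\pi<7$, for large $R$ the trajectory completes a full turn with $r>bR$. Thus $K$ contains a point $y$ with $y_2=0$ and $\psi(y)\geq b^2R^2$. In addition, a maximizer $x$ of $x_2$ over $K$ has $x_2\geq bR$, so that $a(x)\leq1$ for large $R$. Therefore,
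\[
e_2^{\top}\big(f_0(x)+\beta\psi(y)e_2\big)\geq-3R+\beta b^2R^2>0
\]
for large $R$, which contradicts Lemma \ref{lem-set} with $p=e_2$.
\done
\end{proof}

\section{Conclusion}
\label{sec-conclusion}

This paper measured the gap between Razumikhin functions and separable Krasovskii functionals of arbitrary shape. For linear systems with $d$ unactuated directions and unconstrained inputs, the worst-case ratio of the gain margins is exactly $2d-1$ for one delay, and is asymptotic to $d\,c(\T)$ as $d\to\infty$ for each finite delay set $\T$. For nonlinear systems the ratio can be infinite in the plane. The exact value of the gap for a fixed $d$ and several delays is not determined here, and neither is the effect of input constraints.

\appendix
\section{Technical Lemmas}

The first lemma linearizes a nonlinear certificate by averaging. The idea is that of Stein's Gaussian identity \cite{Stein}. We use the uniform distribution on a ball instead, so that no growth condition is needed. For a measurable signal $x$, the notation $f(x_t)$ stands for $Ax(t)+\beta\sum_jB_jx(t-\tau_j)$.

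\begin{lemma}
\label{lem-average}
Let $\Psi:\R^n\to\R$ be convex and Lipschitz, and let $X(p)$ be a Borel selection of its subgradients. Let $\delta,c_0>0$, and let $\sigma\geq0$ be a bounded Borel function on $\{p\in\ker G^{\top}:|p|\leq\delta\}$ that is positive for $p\neq0$. Suppose that for every trigonometric sum $p:\R\to\ker G^{\top}$ with $|p(t)|\leq\delta$, the signal $x(t):=X(p(t))$ satisfies
\begin{equation}
\label{eq-int}
\int_0^T\big[p(t)^{\top}f(x_t)+\sigma(p(t))\big]\,dt\leq c_0\qquad\text{for all }T>0.
\end{equation}
Then \eqref{eq-Q} is feasible.
\end{lemma}

\begin{proof}
On real symmetric matrices, consider the linear functionals $Q\mapsto\re\,q^{*}(A+\beta B(\zeta))Qq$, where $\zeta\in\Z$, $q\in\mathbb{C}^n$, $G^{\top}q=0$ and $|q|=1$. Their convex hull $\mathcal{M}$ is compact. It suffices to show that each $\ell\in\mathcal{M}$ is negative at some positive semidefinite matrix. Indeed, $\mathcal{M}$ is then disjoint from the dual of the semidefinite cone. Strict separation gives one $Q\succeq0$ with $\max_{\ell\in\mathcal{M}}\ell(Q)<0$, and we may add a small multiple of $I$ to it.

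Fix $\ell\in\mathcal{M}$. Up to a positive factor,
\[
\ell(Q)=\sum_{l=1}^{r}\re\,q_l^{*}(A+\beta B(\zeta^l))Qq_l,\qquad G^{\top}q_l=0,\qquad0<\sum_l|q_l|\leq\delta.
\]
Let $\xi$ be uniformly distributed in the unit ball of $\mathbb{C}^r=\R^{2r}$. As a real vector, it has $\E\,\xi\xi^{\top}=\kappa I$ with $\kappa>0$. Define the real-linear map $\Pi\xi:=\re\sum_lq_l\xi_l$, and let $H:=\ran\Pi$. Then $q_l\in H+iH$. Reversing the component of $\xi$ in $\ker\Pi$ preserves both $\Pi\xi$ and the law of $\xi$. Hence the matrix $\E[X(\Pi\xi)\xi^{\top}]$ vanishes on $\ker\Pi$, and
\begin{equation}
\label{eq-L}
\E[X(\Pi\xi)\xi^{\top}]=\kappa L\Pi=\E[L\Pi\xi\,\xi^{\top}]
\end{equation}
for a linear map $L:H\to\R^n$.

The convex function $\psi:=\Psi\circ\Pi$ has the gradient $\Pi^{\top}X(\Pi\xi)$ almost everywhere, so $\kappa\Pi^{\top}L\Pi=\E[\nabla\psi(\xi)\xi^{\top}]$. For a smooth convex $\psi$, integration by parts gives
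\[
\E[\nabla\psi(\xi)\xi^{\top}]=\tfrac{1}{2}\,\E[(1-|\xi|^2)\nabla^2\psi(\xi)],
\]
which is symmetric and positive semidefinite. By mollification, the left-hand side has these two properties for every convex Lipschitz $\psi$. Thus the compression of $L$ to $H$ is symmetric and positive semidefinite. For each $\varepsilon>0$, the map $L+\varepsilon I$ on $H$ therefore extends to a symmetric matrix $Q_\varepsilon\succ0$: only the diagonal block on $H^{\perp}$ is free, and we take it large.

For real $\omega_1,\ldots,\omega_r$, the process $p(t):=\re\sum_lq_l\xi_le^{i\omega_lt}$ is stationary and satisfies $|p(t)|\leq\delta$. Taking expectations in \eqref{eq-int}, dividing by $T$ and letting $T\to\infty$ gives $\E[p(0)^{\top}f(x_0)]\leq-\E\,\sigma(\Pi\xi)<0$. For any real matrix $M$ and any $\tau$, stationarity, \eqref{eq-L} and the linearity of $p(\tau)$ in $\xi$ give
\[
\E[p(0)^{\top}Mx(-\tau)]=\E[p(\tau)^{\top}MX(\Pi\xi)]=\E[p(\tau)^{\top}MLp(0)]=\kappa\sum_l\re\big(e^{-i\omega_l\tau}q_l^{*}MLq_l\big).
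\]
Consequently,
\[
\kappa\sum_l\re\,q_l^{*}\Big(A+\beta\sum_je^{-i\omega_l\tau_j}B_j\Big)Lq_l\leq-\E\,\sigma(\Pi\xi).
\]
Neither $L$ nor the right-hand side depends on the frequencies. We may thus let $(e^{-i\omega_l\tau_j})_j$ tend to $\zeta^l$ for each $l$, and conclude that $\ell(Q_\varepsilon)<0$ for small $\varepsilon$.
\done
\end{proof}

The second lemma is the source of the exact constant. Its nodes are those of Clark's quadrature \cite{Clark} for the square of a Blaschke product, with one of the $2d$ nodes placed at infinity. The halving of the time variable, also used in Theorem \ref{thm-upper}, is familiar from the Hankel estimates in \cite{BoydDoyle,GCP}. The proof does not rely on these results.

\begin{lemma}
\label{lem-resolvent}
For every Hurwitz matrix $F\in\R^{d\times d}$, there are real numbers $\omega_1,\ldots,\omega_{2d-1}$ and functions $m_j:[0,\infty)\to\mathbb{C}$ such that
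\[
e^{Ft}=\sum_{j=1}^{2d-1}m_j(t)\,(i\omega_jI-F)^{-1}\quad\text{for all }t\geq0,\qquad\int_0^\infty|m_j(t)|\,dt=1.
\]
\end{lemma}

\begin{proof}
Let $q(s)=\prod_l(s-\lambda_l)$ be the characteristic polynomial of $F$. The functions whose Laplace transforms have the form $r/q$ with $\deg r<d$ form a subspace of $L^2(0,\infty)$ that contains the entries of $e^{Ft}$. It has the orthonormal Takenaka-Malmquist basis $\varphi_1,\ldots,\varphi_d$, with transforms
\[
\hat{\varphi}_l(s)=\frac{\sqrt{-2\re\lambda_l}}{s-\lambda_l}\prod_{l'<l}\frac{s+\bar{\lambda}_{l'}}{s-\lambda_{l'}}.
\]
Since $q$ has real coefficients, for $\re s\leq0$ we have
\[
\sum_l\varphi_l(t)\int_0^\infty\overline{\varphi_l(t')}\,e^{st'}dt'=\sum_l\varphi_l(t)\,\overline{\hat{\varphi}_l(-\bar{s})}=\frac{r_t(s)}{q(-s)},
\]
where $r_t$ is a polynomial of degree at most $d-1$. Expanding the entries of $e^{Ft}$ in the basis thus gives $e^{Ft}=r_t(F)q(-F)^{-1}$. Let $\chi(s):=q(-s)^2-q(s)^2$. Since $q(F)=0$,
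\[
e^{2Ft}=r_t(F)^2\chi(F)^{-1}.
\]

Write $q(i\omega)=|q(i\omega)|e^{i\vartheta(\omega)}$, with $\vartheta$ continuous and $\vartheta(0)=0$. Then $\vartheta'(\omega)=\sum_l(-\re\lambda_l)/|i\omega-\lambda_l|^2>0$, and $\vartheta$ maps $\R$ onto $(-d\pi/2,d\pi/2)$. Hence $\chi(i\omega)=-2i|q(i\omega)|^2\sin2\vartheta(\omega)$ vanishes at exactly $2d-1$ real points $\omega_j$, and
\[
|\chi'(i\omega_j)|=4|q(i\omega_j)|^2\vartheta'(\omega_j).
\]
As $\deg\chi\leq2d-1$, the points $i\omega_j$ are all the zeros of $\chi$. As $\deg r_t^2\leq2d-2$, the partial fraction expansion of $r_t^2/\chi$ has no polynomial part. Evaluating it at $F$ gives the claimed representation, with
\[
m_j(t):=-\frac{r_{t/2}(i\omega_j)^2}{\chi'(i\omega_j)}.
\]
Finally, by orthonormality,
\[
\int_0^\infty|r_{t/2}(i\omega)|^2dt=2|q(i\omega)|^2\sum_l|\hat{\varphi}_l(i\omega)|^2=4|q(i\omega)|^2\vartheta'(\omega),
\]
so that $\int_0^\infty|m_j|=1$.
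\done
\end{proof}

\end{document}
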